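# Multi-Robot Formation Coverage: A Faster Exact Algorithm and the Role of the Maximum Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of robots must visit every vertex of an $n$-vertex graph in as few steps as possible, while keeping to a list $\mathcal F$ of formations. Mutzari, Aumann and Kraus proved that this problem is FPT in the size of $\mathcal F$, the maximum degree $\Delta$ and the treewidth $\omega$. We strengthen their theorem and determine whether the degree is needed. We give: (i) an exact algorithm, linear in $n$, whose exponential factor is $2^{O(r|\mathcal F|\Delta^{r-1}\omega)}$, where $r$ is the number of vertices of the largest formation; (ii) running time $2^{O(k^4\omega)}n$ for $k$ connected robots on subgraphs of the square grid, where the earlier bound is doubly exponential in $k$; (iii) for *agile* teams, which can switch between nearby configurations in a bounded number of steps, an efficient approximation scheme on graphs of bounded treewidth or excluding a fixed minor, with neither error nor running time depending on $\Delta$; (iv) NP-hardness for ten connected robots on trees, so the exact theorem cannot do without $\Delta$ unless P = NP.

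## 1 Introduction

Robots that clean a building or search a disaster site often have to stay together, because they share supplies or communicate over a short range. Mutzari, Aumann and Kraus (2025), henceforth MAK, model such tasks as *Multi-Robot Formation Graph Coverage* (MRFGC). Their main theorem computes an optimal traversal in time

$$O\big(n\cdot (f(\omega+1)+2)^{fg(\omega+1)}\big),\qquad f=\sum_{\alpha\in\mathcal F}\Delta^{|V_\alpha|-1},\quad g=2\tbinom{|\mathcal F|}{2}\Delta^{r},$$

where $V_\alpha$ is the vertex set of formation $\alpha$ and $r=\max_\alpha|V_\alpha|$. They also give an approximation scheme for collapsible formations on trees. Its error depends on $\Delta$, except in the case of three connected robots.

In this paper we ask how far this running time can be reduced, and what can be achieved without a degree bound. High degrees are a real obstacle: a team stationed at one vertex can work in several branches at once, so covering becomes a scheduling problem.

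**Our Contributions.** Let $\sigma$ be the description length of the team's constraints.

(i) We solve MRFGC exactly in time $2^{O(rf\omega)}\sigma^{O(1)}n$ (Theorem 1). In the exponent, the factor $g\log(f\omega)$ is replaced by $r$.

(ii) For agile teams we give a second bound that depends on the size of balls in the graph. For $k$ connected robots on grid subgraphs it is $2^{O(k^4\omega)}n$ (Corollary 1).

(iii) For agile teams we remove $\Delta$ from the parameters at the cost of a factor $1+\varepsilon$. On graphs excluding a fixed minor we remove $\omega$ as well (Theorem 2). This covers any fixed number of connected robots, with or without collision avoidance. The dependence on $\varepsilon$ is of tower type, so the result is a theoretical one.

(iv) The loss in (iii) is unavoidable unless P = NP. The exact problem is NP-hard for ten connected robots on trees of depth nine (Theorem 3).

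## 2 Related Work

The closest work is that of MAK, whose model we use. Jana, Italiano and Mandal (2025) study coverage by connected agents on distinct vertices. They solve it exactly on trees for $k\le3$, and approximate it within a constant factor on general graphs for constant $k$. Fioravantes et al. (2024) give parameterized algorithms for path finding with communication constraints, where there is no coverage requirement.

Without proximity constraints, covering a tree is NP-hard when $k$ is part of the input (Fraigniaud et al. 2006), but polynomial for each fixed $k$ (see Gupta, Sa'ar and Zehavi 2023). Theorem 3 shows that connectivity changes the latter conclusion.

Our exact algorithm applies the rank-based method of Bodlaender et al. (2015) to the graph of configurations. Similar dynamic programs for a single traveller appear in Cygan et al. (2011) and Le (2018).

Our approximation scheme borrows layering from Baker (1994), and the contraction of cheap edges from Klein (2008) and Demaine, Hajiaghayi and Kawarabayashi (2011). It also uses a configuration LP in the manner of Karmarkar and Karp (1982). The new step separates a traversal into a scheduling part, which the LP handles, and a routing part, which the exact algorithm handles.

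## 3 Multi-Robot Connected Graph Coverage

Throughout, $G=(V,E)$ is connected and has $n\ge2$ vertices, maximum degree $\Delta$ and treewidth $\omega$. A *configuration* $x$ places $k$ robots on vertices, possibly several on one vertex. We write $O(x)$ for the set of occupied vertices. In one step, each robot waits or crosses an edge.

In *Multi-Robot Connected Graph Coverage* (MRCGC), $O(x)$ must always induce a connected subgraph. The robots start and end together at a given vertex and must visit every vertex. The goal is to minimize the number of steps. MRCTC is the restriction to trees.

## 4 Multi-Robot Formation Graph Coverage

Robots may now have types. A *formation* is a connected graph with a configuration on it. A configuration $x$ on $G$ is *valid* if it is the image of a formation of $\mathcal F$ under a monomorphism, that is, an injective edge-preserving map. We fix one such map for each valid $x$ and call its image $A(x)\supseteq O(x)$ the *active set*.

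A *transposition* is a graph carrying an unordered pair of valid configurations that are one step apart. A *transition* is the image, under a monomorphism into $G$, of a transposition from a given list $\mathcal T$. The vertex set of this image is its *support*. A *run* is a nonempty sequence of consecutive transitions, and its support is the union of their supports.

We take transposition graphs to be connected and to have at most $2r$ vertices, as is the case for the union of two consecutive active sets. A size bound is implicit in MAK, whose running time does not depend on $\mathcal T$. Supports of runs are therefore connected. Let $\sigma$ be the description length of $(\mathcal F,\mathcal T)$.

Given valid $x_0$ and $x_f$, a *traversal* is a sequence of transitions from $x_0$ to $x_f$ during which every vertex is occupied. MRFGC asks for a traversal of minimum length, denoted $\mathrm{OPT}$. MRCGC is the case in which the formations are the fully occupied trees and every step is allowed. There $r=k$, $|\mathcal F|=2^{O(k)}$ and $\sigma=2^{O(k^2)}$.

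**Definition 1.** For an integer $c\geq1$, an instance is *$c$-agile* if every vertex is occupied in some valid configuration, and any two valid configurations that occupy a common vertex, or two adjacent vertices, are at most $c$ transitions apart.

Algorithms that use agility are given $c$. MRCGC is $(2k-1)$-agile: the robots gather at an occupied vertex along a spanning tree of $O(x)$, cross at most one edge together, and spread out again.

The *configuration graph* $K$ has the valid configurations as nodes and the transitions as edges of weight 1. For a $c$-agile instance we extend it to a graph $K^+$ by adding:

- a *token* node $v$, with $O(v)=\{v\}$, for each $v\in V$;
- the edges of $G$ between tokens, each of weight $c$;
- a *link* of weight $c$ from each configuration $x$ to each token $v\in O(x)$.

A walk *covers* the union of the sets $O(\cdot)$ of its nodes.

**Lemma 1.** *In a $c$-agile instance, an $x_0$–$x_f$ walk of weight $t$ in $K^+$ that covers $V$ yields a traversal of length at most $t$.*

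*Proof.* Replace each token $v$ by a fixed valid configuration occupying $v$. By agility, each added edge can be replaced by at most $c$ transitions. ∎

## 5 Ball Lemma: Visits are Few

We start with the classical Euler-tour fact that underlies the Z-Lemma of MAK.

**Lemma 2.** *Any walk can be replaced by one with the same ends and the same set of nodes that uses each edge at most twice, and no more often than before.*

*Proof.* While some edge is used at least three times, delete two of its copies. Connectivity and degree parities are preserved, so an Euler trail with the same ends exists. ∎

For agile teams, the time spent near a vertex can be bounded by the number of nearby vertices. This may be far smaller than the number of nearby configurations.

**Lemma 3.** *In a $c$-agile instance, suppose the ball of radius $2r+2c$ around $v$ has at most $\gamma$ vertices. Then $v$ is active at most $17c\gamma$ times in an optimal traversal.*

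*Proof.* Follow one robot. Consider the maximal time intervals during which it is within distance $r+2c$ of $v$, and keep those in which $v$ is active at least once. Suppose we keep $m$ intervals, with $\ell$ steps in total.

Whenever $v$ is active, the robot is within distance $r-1$ of $v$. So all such times lie in the kept intervals. Also, each kept interval has at least $4c$ steps, unless it contains the start or the end of the traversal. Hence $\ell\ge4c(m-2)$.

During these intervals all robots are in the ball. Fix a spanning tree of the ball. Replace each interval by a link, a token walk through the whole tree, and another link. After applying Lemma 2, the tree edges contribute weight at most $2c\gamma$. Lemma 1 and optimality give

$$\ell\le 2cm+2c\gamma\le \ell/2+4c+2c\gamma .$$

Thus $\ell\le8c+4c\gamma$ and $m\le\gamma+4$. The intervals contain $\ell+m\le17c\gamma$ time points. ∎

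## 6 Solving MRFGC in Improved FPT-time

We solve a slightly more general problem, which is needed again in Section 7.

**Definition 2.** A *local system of load $\lambda$* over a graph $G$ is a graph $K_0$ with nonnegative integer edge weights, together with sets $O(x)\subseteq A(x)\subseteq V(G)$ for its nodes, such that:

1. each $A(x)$ is nonempty and connected in $G$;
2. $A(x)\cup A(y)$ is connected for each edge $xy$ of $K_0$;
3. each vertex of $G$ lies in at most $\lambda$ of the sets $A(x)$.

**Lemma 4.** *Let $G$ have $n$ vertices and treewidth at most $\omega$, where $\omega\ge1$. Given a local system of load $\lambda$ and nodes $a,z$, a lightest $a$–$z$ walk covering $V(G)$ can be found, if one exists, in time $2^{O(\lambda\omega)}n$.*

*Suppose we are also given $\mu\geq1$ such that some lightest covering walk visits, for each $v$, at most $\mu$ nodes $x$ with $v\in A(x)$. Then time $(2\lambda)^{O(\mu\omega)}n$ suffices.*

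### 6.1 FPT Algorithm

We prove Lemma 4 using the following theorem of Bodlaender et al. (2015). Given a family of weighted partitions of a nonempty set $U$, one can compute a subfamily of at most $2^{|U|-1}$ members that preserves, for every partition $q$ of $U$, the minimum weight of a member whose join with $q$ is $\{U\}$. The time is $2^{O(|U|)}$ per member of the family. We call this operation *pruning*.

**Decomposition.** Compute a tree decomposition of $G$ of width at most $2\omega+1$ in time $2^{O(\omega)}n$ (Korhonen 2021). Replace each bag $B$ by
$$\{a\}\cup\{x:A(x)\cap B\neq\emptyset\}.$$
By conditions 1 and 2, this is a tree decomposition of $K_0$. Its bags have size at most $\beta=\lambda(2\omega+2)+1$. Each set $\Gamma_v=\{x:v\in O(x)\}$ is contained in a bag, so coverage can be tested locally.

Make the decomposition nice, with root and leaf bags $\{a\}$. Each non-leaf bag introduces a node, introduces an edge, forgets a node, tests a set $\Gamma_v$ that it contains, or joins two equal bags. Every edge is introduced once and every $\Gamma_v$ is tested once. There are $\beta^{O(1)}n$ bags.

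**Data Structure.** Let $K_j$ consist of the nodes and edges that appear at or below bag $B_j$. A *partial solution* at $j$ is a subgraph $P$ of $K_j$, with edge multiplicities at most two, such that:

- $P$ contains $a$, and contains $z$ if $K_j$ does;
- each component of $P$ meets $B_j$;
- a node of $P$ outside $B_j$ has odd degree exactly when it is $z$;
- $P$ meets each $\Gamma_v$ tested at or below $j$.

Partial solutions at the root are called *solutions*. By Euler's theorem and Lemma 2, a lightest solution gives a lightest covering walk.

The *signature* of $P$ is the set $U=V(P)\cap B_j$ together with the degree parities on $U$. The components of $P$ define a partition of $U$. The table at $j$ holds a list of partial solutions for each signature. Each is stored as its partition, its weight and pointers to the child tables.

**The process.** We fill the tables from the leaves up.

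- At a leaf, store the single node $a$.
- For an introduced node, try including it and omitting it.
- For an introduced edge, try multiplicity 0, and also 1 and 2 if both ends are included.
- At a forget or test bag, take the entries of the child.
- At a join, form the union of every two entries with the same set $U$.

Discard results that are not partial solutions, which can be decided from the stored data. Then prune the list of each signature.

*Proof of Lemma 4.* We claim that in any solution, the restriction to $K_j$ can be replaced by a stored entry of the same signature and no greater weight, so that the result is again a solution.

The claim is clear at leaves. Otherwise, apply it to the children of $j$ in turn. The restriction to $K_j$ is now among the candidates formed at $j$. The edges of the solution outside $K_j$ induce a partition $q$ of $U$. A partial solution with the same signature forms a connected graph with these edges exactly when its partition joins with $q$ to give $\{U\}$. Pruning retains such a candidate of no greater weight. Exchanging it preserves parities. Sets $\Gamma_v$ tested elsewhere contain no node of $V(K_j)\setminus B_j$, so they are still met. This proves the claim, and so the root table contains a lightest solution.

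There are at most $3^\beta$ signatures, each with at most $2^\beta$ entries. Each bag therefore takes time $2^{O(\beta)}$.

For the second bound we may assume $\mu\le\lambda$. Keep only signatures with $|U|\le\beta'=\mu(2\omega+2)+1$. Some lightest solution satisfies this restriction at every bag, and the exchanges above preserve it. The number of signatures is now at most $2^{\beta'}(e\beta/\beta')^{\beta'}\le(2e\lambda)^{\beta'}$, each with at most $2^{\beta'}$ entries. ∎

**Theorem 1.** *Let $\lambda=r\sum_{\alpha\in\mathcal F}\Delta^{|V_\alpha|-1}\le r|\mathcal F|\Delta^{r-1}$. MRFGC can be solved in time*
$$2^{O(\lambda\omega)}\sigma^{O(1)}n.$$
*If the instance is $c$-agile and every ball of radius $2r+2c$ has at most $\gamma$ vertices, it can also be solved in time $(2\lambda)^{O(c\gamma\omega)}\sigma^{O(1)}n$.*

*Proof.* At most $r\Delta^{|V_\alpha|-1}$ monomorphisms of formation $\alpha$ have a given vertex in their image. Consecutive configurations have intersecting or adjacent active sets, since a robot crosses at most one edge. So $K$ is a local system of load $\lambda$.

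We build $K$ by extending maps along spanning trees of the formations and transpositions. This takes time $(\sigma\lambda\omega)^{O(1)}n$: for $r\ge2$ we have $\Delta^{2r-1}\le\lambda^3$, and for $r=1$ it suffices to scan the vertices and the at most $\omega n$ edges. Now apply Lemma 4. For the second bound take $\mu=17c\gamma$, by Lemma 3. ∎

**Corollary 1.** *On subgraphs of the square grid, MRCGC can be solved in time $2^{O(k^4\omega)}n$.*

*Proof.* Here $c=O(k)$, $\gamma=O(k^2)$, $\lambda=2^{O(k)}$ and $\sigma=2^{O(k^2)}$. ∎

With one robot, MRCGC contains Hamiltonian Cycle. Under the Exponential Time Hypothesis (ETH), that problem has no $2^{o(n)}$ algorithm even at bounded degree, by sparsification and the standard reduction (Impagliazzo, Paturi and Zane 2001). So under ETH the exponent in Theorem 1 cannot be made sublinear in $\omega$.

## 7 Approximating Agile MRFGC in EPTAS-time

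In this section the instance is $c$-agile and $G$ has no $K_h$ minor. We use four facts about $K_h$-minor-free graphs.

- **(F1)** They are $d$-degenerate for some $d=d(h)$ (Mader 1967).
- **(F2)** For every $b\geq1$, one can delete at most $6h^{3/2}n/\sqrt b$ vertices so that all components have at most $b$ vertices. This follows by recursively applying the $2/3$-balanced separators of size $h^{3/2}\sqrt n$ of Alon, Seymour and Thomas (1990).
- **(F3)** For every $p\ge2$, the vertices can be split into $p$ sets so that deleting any one leaves treewidth $O_h(p)$ (DeVos et al. 2004; Demaine, Hajiaghayi and Kawarabayashi 2005).
- **(F4)** For every $p\ge2$, the edges can be split into $p$ sets so that contracting any one leaves treewidth $O_h(p)$ (Demaine, Hajiaghayi and Kawarabayashi 2011).

The set in (F2) is computable in polynomial time, and the partitions in (F3) and (F4) in polynomial time for fixed $h$. When treewidth is the parameter, we take $h=\omega+2$ and skip (F3) and (F4), deleting and contracting nothing. *FPT time* will mean a polynomial in $n$ times a computable function of the other parameters. The degree of the polynomial depends on $h$ only through (F3) and (F4).

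Given $0<\varepsilon\le1$, set
$$\delta=\frac{\varepsilon}{100cr^2},\qquad \rho=\lceil e^{1/\delta}\rceil,\qquad L=\lceil\rho/\delta\rceil .$$
If $n<L$ we use Theorem 1, so assume $n\ge L$. Then $n>r$, and hence $\mathrm{OPT}\ge1$.

For the analysis, fix an optimal traversal. Let $w(v)\geq1$ count its transitions whose support contains $v$, and let $W=2r\cdot\mathrm{OPT}$. Then
$$n\le w(V)\le W\qquad\text{and}\qquad \rho\le\delta W.$$

**Definition 3.** A *split* consists of disjoint sets $H,X\subseteq V$, an integer $1\le R\le\rho$, and a bound $b$ on the component sizes of $G-H-X$. The vertices of $H$ are *hubs*. The *cut*, the *near zone* and the *far zone* are

$$Y=X\cup\{v:\operatorname{dist}(v,H)=R\},$$
$$N=\{v\notin Y:\operatorname{dist}(v,H)<R\},\qquad \Phi=\{v\notin Y:\operatorname{dist}(v,H)>R\}.$$

The components of $G[N]-H$ are *near cells*, and those of $G[\Phi]$ are *far cells*.

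Every cell has at most $b$ vertices, and no edge joins $N$ to $\Phi$. If $H$ is empty, all these distances are infinite and $N$ is empty. We have three tasks: cover the near zone, cover the far zone, and connect the results cheaply.

### 7.1 The Near Zone

A *trip* is either a run of at most $L$ transitions supported in $N$, or a single token of $N$. Its *price* is its number of transitions plus $2cR$. The surcharge pays for connecting both ends to hubs in $K^+$. A *near cover* is a collection of trips that together cover $N$.

**Lemma 5.** *There is a computable nondecreasing function $\psi(b)\ge2\rho+1$, depending also on $h,r,c,\varepsilon$, such that for every split one can find in FPT time a near cover whose price exceeds the minimum by at most $\psi(b)|H|$.*

*Proof.* Assume $H\ne\emptyset$. Two near cells are *twins* if some isomorphism between them preserves adjacency to each individual hub. By Lemma 12 in the appendix, there are at most $\psi_0(b)|H|$ twin classes, for a function $\psi_0$ depending only on $h$.

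Identify the $n_\tau$ cells of each class $\tau$ with one representative, using such isomorphisms. Any permutation of the cells within their classes then gives an automorphism of $G[N]$ that fixes the hubs. It maps trips to trips of the same price.

*The linear program.* A *kind* is a pair $(\tau,A)$, where $A$ is a nonempty subset of the representative of $\tau$. A *plan* $\Pi$ for $\tau$ is a family of such subsets whose union is the representative. For a trip $\theta$, let $a_\theta(\tau,A)$ count the cells of class $\tau$ in which $\theta$ covers exactly $A$. Minimize $\sum_\theta \operatorname{price}(\theta)\,y_\theta$ over $y,z\ge0$, subject to

$$\sum_\Pi z_{\tau,\Pi}=n_\tau\quad\text{for each class }\tau,$$
$$\sum_\theta a_\theta(\tau,A)\,y_\theta\ \ge\ \sum_{\Pi\ni A}z_{\tau,\Pi}\quad\text{for each kind }(\tau,A).$$

Any near cover gives a feasible solution of the same price: the plan of a cell consists of the nonempty sets that the trips cover in it. The program has $m\le2^b\psi_0(b)|H|$ rows. By Lemma 14, an optimal solution with at most $m$ positive variables can be found in FPT time.

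*Rounding.* Give plan $\Pi$ to $\lfloor z_{\tau,\Pi}\rfloor$ cells of class $\tau$. At most $m$ cells are left without a plan. Cover their vertices, and the hubs, by single tokens. Let $q=2rL$, which bounds the size of the support of a trip. Take $\lceil y_\theta\rceil+q2^b$ copies of each trip with $y_\theta>0$. The total price exceeds the LP optimum by at most

$$2c\rho\,(mb+|H|)+m(1+q2^b)(L+2c\rho).$$

This is at most $\psi(b)|H|$ for a suitable $\psi$.

*Relocation.* It remains to send the copies to the right cells. A *request* is a cell $C$ together with a set $A$ of its plan. A *slot* is a copy of a trip together with a cell in which it covers something. Both have a kind. For each requested kind, the slots outnumber the requests by at least $q2^b$.

Process the requests one by one. Give $(C,A)$ an unused slot of its kind, in a copy that does not yet serve $C$. Fewer than $2^b$ copies already serve $C$, and each has at most $q$ slots, so such a slot exists.

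For each copy, map the cells of its used slots to the cells that they serve. This map is injective and preserves classes. Extend it to a permutation of every class, and apply the resulting automorphism to that copy. Every request is now covered. ∎

### 7.2 Choosing a Split

Call a split *good* if $\psi(b)|H|\le\delta W$ and $R\cdot w(Y)\le2\delta W$. The optimal traversal may use the hubs very often, but there are few of them. It touches the cut only rarely.

**Lemma 6.** *One can compute in FPT time a list of $L\rho$ splits, at least one of which is good. In all of them, $b$ is bounded by a computable function of $h,r,c,\varepsilon$.*

*Proof.* Let $b_1=1$ and $S'_1=V$. For $i=1,\dots,L$, choose $b_{i+1}\ge b_i$ large enough that (F2) gives a set $S'_{i+1}$ of size at most $\delta n/(L\psi(b_i))$, with components of size at most $b_{i+1}$.

Put $S_i=\bigcup_{j\ge i}S'_j$. The components of $G-S_i$ have at most $b_i$ vertices. Since $\psi$ is nondecreasing, $\psi(b_i)|S_{i+1}|\le\delta n$. For each $i\le L$ and $R\le\rho$, list the split with
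$$H=S_{i+1},\qquad X=S_i\setminus S_{i+1},\qquad b=b_i.$$

The $L$ sets $X$ are disjoint, so one of them has $w(X)\le W/L\le\delta W/\rho$. Fix that $i$. Since $\sum_{R=1}^{\rho}1/R\ge1/\delta$, there is an $R\le\rho$ such that the vertices at distance exactly $R$ from $H$ have weight at most $\delta W/R$. This split is good. ∎

Fix a good split. At most $w(Y)$ transitions of the optimal traversal have a support that meets $Y$. Call them *cut transitions*. Removing them leaves at most $w(Y)+1$ runs, each supported in $N$ or in a single far cell. Let $t_N$ and $t_\Phi$ be the total lengths of these two types of run, so that $t_N+t_\Phi\le\mathrm{OPT}$.

**Lemma 7.** *For a good split, some near cover has price at most $t_N+16cr\delta W$.*

*Proof.* Chop the runs in $N$ into at most $t_N/L+w(Y)+1$ trips. A vertex of $N$ that they miss lies in the support of a cut transition. So at most $2r\,w(Y)$ tokens complete the cover. The surcharges total at most

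$$2cR\big(t_N/L+1+(2r+1)w(Y)\big)\le2c(4r+4)\delta W\le16cr\delta W.\qquad∎$$

### 7.3 The Far Zone

By (F1), and (F4) with $p=\lceil db/\delta\rceil$, we can find an edge set $E_0$ with $|E_0|\le\delta n/b$ such that $G/E_0$ has treewidth $O_h(p)$. A far cell is *absorbed* if it contains an end of an edge of $E_0$, and *kept* otherwise.

Let $B=\{v:\operatorname{dist}(v,H)\le R\}$. Let $Z$ be the spanning subgraph of $G$ whose edges are $E_0$, the edges inside absorbed cells, and the edges of $G[B]$. Contract each component of $Z$ to obtain $G'$, with quotient map $\pi$. The treewidth of $G'$ is at most that of $G/E_0$. Vertices of kept cells are isolated in $Z$, so we also regard them as vertices of $G'$.

Define a local system $K'$ over $G'$ with the following parts:

- a token for each vertex $v$ of $G'$, with $A(v)=O(v)=\{v\}$, and the edges of $G'$ with weight $c$;
- all transitions supported in kept cells, with weight 1, together with their configurations and the links of these configurations.

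For such a configuration $x$, take $A(x)$ to be its whole cell. The load is at most $1+|\mathcal F|b^r$, whatever the degrees in $G$.

Choose $s_0\in O(x_0)$ and $s_f\in O(x_f)$. A *far walk* is a walk in $K'$ from $\pi(s_0)$ to $\pi(s_f)$ that covers $V(G')$. Lemma 4 finds a lightest one in FPT time.

**Lemma 8.** *For a good split, some far walk has weight at most $t_\Phi+14cr\delta W$.*

*Proof.* Choose an occupied vertex $v_i$ at each time $i$ of the optimal traversal, beginning with $s_0$ and ending with $s_f$. Replace each cut transition or run, say from time $i$ to time $j$, by a walk from $\pi(v_i)$ to $\pi(v_j)$ as follows.

- For a cut transition, project to $G'$ a token walk through its whole support. This has weight at most $4rc$.
- For a run in a kept cell, use the run and two links.
- For any other run, use the empty walk. Its support is mapped by $\pi$ to a single vertex.

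Each replacement covers the images of the vertices that the original piece occupied. The total weight is at most
$$t_\Phi+4rc\,w(Y)+2c(w(Y)+1)\le t_\Phi+14cr\delta W.\qquad∎$$

### 7.4 EPTAS Algorithm

**Lemma 9.** *For any split, a near cover of price $\nu$ and a far walk of weight $\phi$ can be combined in polynomial time into an $x_0$–$x_f$ walk in $K^+$ that covers $V$. If the split is good, its weight is at most $\nu+\phi+16c\delta W$.*

*Proof.* The *ports* are the vertices of $H\cup Y\cup\Phi\cup\{s_0,s_f\}$. Build a subgraph $F$ of $Z$ from:

1. the edges of $E_0$ that are not in $G[B]$, and a spanning tree of each absorbed cell;
2. a shortest path to $H$ from each port in $B$;
3. paths that connect all hubs within each component of $G[B]$.

For item 3, assign each vertex of $B$ to a nearest hub. An edge whose ends are assigned to different hubs gives a walk in $G[B]$ of length at most $2R+1$ between those hubs. A spanning forest of these connections suffices. For a good split we get

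$$|E(F)|\le2b|E_0|+R(|Y|+2)+(2R+1)|H|\le7\delta W.$$

Any two ports in the same component of $Z$ are connected in $F$. To see this, break a path of $Z$ between them at its ports. If a piece lies in $G[B]$, its ends are connected by items 2 and 3. Every non-port lies in $N$ and has all its neighbours in $B$, so any other piece is a single edge. Its ends are connected by item 1. For the same reason, both ends of every edge outside $Z$ are ports.

Now start at $x_0$, link to $s_0$, and follow the far walk. Replace each edge of $G'$ by an edge of $G$ from which it arose. A visit to the token of a component $D$ of $Z$ then enters and leaves $D$ at ports, and we join these by a walk in $F$. We finish at $s_f$ and link to $x_f$.

On the first visit to the token of $D$, we also walk in $F$ through all ports of $D$ and perform all trips that lie in $D$. Each trip is reached from a nearest hub and returns to a nearest hub. Both hubs lie in $D$, and the weight of this excursion is at most the price of the trip.

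The far walk covers the kept cells. It must visit the token of every other vertex of $G'$, since no configuration of $K'$ covers that vertex. So all ports are covered and all trips are performed, and hence $V$ is covered.

Finally apply Lemma 2. The walks inside $F$ then contribute at most $2c|E(F)|$, and the two outer links contribute $2c$. For a good split, these add up to at most $16c\delta W$. ∎

For each split of Lemma 6, the algorithm does the following.

1. Compute a near cover by Lemma 5.
2. Compute a lightest far walk by Lemma 4.
3. Combine them by Lemma 9.
4. Convert the result to a traversal by Lemma 1, which Lemma 14 makes constructive.

It returns the shortest traversal found.

**Theorem 2.** *For $c$-agile instances of MRFGC and $0<\varepsilon\le1$, a traversal of length at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically:*

1. *in time $F_1(\sigma,c,\omega,\varepsilon)\cdot n^{O(1)}$ on graphs of treewidth $\omega$;*
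2. *in time $F_2(\sigma,c,h,\varepsilon)\cdot n^{O_h(1)}$ on $K_h$-minor-free graphs.*

*The functions $F_1,F_2$ are computable, and no bound on the degree is assumed.*

*Proof.* Every step takes FPT time. For a good split, Lemmas 5, 7, 8 and 9 bound the length by

$$(t_N+16cr\delta W+\delta W)+(t_\Phi+14cr\delta W)+16c\delta W\le\mathrm{OPT}+47cr\delta W.$$

Since $W=2r\cdot\mathrm{OPT}$, this equals $(1+94cr^2\delta)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. ∎

## 8 Hardness of 10-Robot MRCTC

We reduce from $P4|size_j|C_{\max}$. There are four machines, an integer deadline $D$, and $J$ jobs. Job $j$ needs $w_j\in\{1,2,3,4\}$ machines simultaneously for $p_j\ge1$ uninterrupted time units, starting at an integer time. Deciding whether all jobs can finish by time $D$ is strongly NP-complete (Henning et al. 2017). We may assume that the numbers are given in unary and that $\sum_jw_jp_j\le4D$.

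Let $Q=210J$ and $T=QD+10J+20$, and note that $T$ is even. A *spider* is a centre vertex with pendant paths of equal length, called legs. Our tree has a root, where the ten robots start. The root is adjacent to:

- for each job $j$, the centre of a spider with $Qp_j/\ell_j$ legs of length $\ell_j=2w_j-1$ (note that $\ell_j$ divides $Q$);
- the centre of the *tail*, a spider with one leg of length 8;
- some leaves, called *fillers*.

For an edge $e$, let $a(e)\le9$ be the number of vertices on a longest downward path that starts at the lower end of $e$. When the last vertex of that path is occupied, either all ten robots are below $e$ or, by connectivity, the whole path is occupied. So every traversal crosses $e$ at least $a(e)$ times in each direction.

Over the non-filler edges, the sum of $2a(e)$ is
$$90+\sum_j2w_j(Qp_j+2)\le90+8QD+16J\le10T-10.$$
Each filler adds 2 to this sum. We choose the number of fillers so that
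$$\sum_e2a(e)=10T-10.\tag{1}$$
The tree has polynomial size and depth nine.

**Lemma 10.** *If the jobs can finish by time $D$, there is a traversal of length $T$.*

*Proof.* We first describe a *sweep* of a spider with $m$ legs of length $\ell$. It uses $\ell+1$ robots, which leave the root at consecutive times $t,\dots,t+\ell$ and walk down the first leg. At time $t+\ell+1$ they fill this leg and the centre.

In the next $\ell$ steps, the robot at distance $i$ from the centre climbs $i$ edges and then descends $\ell-i$ edges into the next leg. The robots now fill that leg and the centre, and they repeat this move. After the last leg, they all climb to the root. The last one arrives at time $t+m\ell+\ell+2$.

During a sweep no robot waits, and each edge $e$ of the spider, including its edge to the root, is crossed exactly $2a(e)$ times. The occupied part of the spider is connected, and contains the centre whenever it is nonempty.

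Five *even* robots never wait. Five *odd* robots wait in the first and last steps only. A robot that is not sweeping shuttles between the root and previously unvisited fillers. It is therefore at the root at every time of its own parity.

The five even robots and four odd robots sweep the tail with $t=0$. The root is occupied at times $0,\dots,8$ by the departing robots, at time 9 by the fifth odd robot, and at times $10,\dots,18$ by the returning robots.

From then on, group the robots into five even–odd pairs. One pair only shuttles, which keeps the root occupied. The other four pairs represent the machines. Number the jobs in order of their start times $s_j$. The $w_j$ pairs assigned to job $j$ sweep its spider starting at time $t_j=Qs_j+10j+10$.

This sweep lies within the window $[t_j,\,t_j+Qp_j+10)\subseteq[20,T)$. If jobs $i<j$ share a machine, then $s_i+p_i\le s_j$, so their windows are disjoint. The root is always occupied, so the team is always connected, and all robots are at the root at time $T$.

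There are $10T-10$ crossings in total. By (1), the number of shuttle round trips equals the number of fillers. So all vertices are visited. ∎

**Lemma 11.** *If there is a traversal of length at most $T$, the jobs can finish by time $D$.*

*Proof.* Pad the traversal to exactly $T$ steps by waiting. The *excess* of an edge $e$ is its number of crossings minus $2a(e)$, which is nonnegative. By (1), the number of waits of individual robots plus the total excess is exactly 10.

We first show that the waits and the tail use up this allowance. Consider a time at which the tip of the tail is occupied. Let $z$ be the number of robots whose depth differs in parity from this time. Each of them has waited. Each robot waits an even number of times overall, because $T$ is even and its walk is closed. So there are at least $2z$ waits, which suffices if $z\ge5$.

Suppose $z\le4$. On the path from the tip to the root, the occupied vertices form a subpath starting at the tip. Among any two consecutive vertices of this subpath, one holds one of the $z$ robots. So the subpath has at most $2z+1\le9$ vertices. It misses the root, and therefore holds all ten robots. The tail edge with $a(e)=2z+1$ then has excess at least $18-4z$. Together with the waits, this gives at least $18-2z\ge10$.

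Hence the edge from the root to spider $j$ has no excess. It is crossed exactly $2w_j$ times in each direction. Let $I_j$ be the closed interval between the first and last times at which a tip of this spider is occupied. At both times at least $2w_j$ robots are inside. So all entries occur before $I_j$ and all exits after it, and the same $2w_j$ robots are inside throughout $I_j$.

Since $2w_j<10$, the root is occupied during $I_j$. This has two consequences.

- Jobs whose intervals share a time point satisfy $\sum2w_j\le9$, and hence $\sum w_j\le4$.
- Whenever a tip is occupied, the robots inside fill exactly that leg and the centre. Reaching another tip takes at least $\ell_j$ steps. So $I_j$ has length at least $Qp_j-\ell_j\ge Qp_j-7$.

Write $i\prec j$ if $I_i$ ends strictly before $I_j$ begins. Start each job as soon as all its predecessors have finished. Jobs that run simultaneously are incomparable, so their intervals intersect pairwise and hence share a point. They need at most four machines in total, and machines can be assigned greedily.

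The makespan is the total processing time of some chain. Along a chain $\sum(Qp_j-7)\le T$, so
$$\sum p_j\le D+\frac{17J+20}{Q}<D+1.$$
The makespan is an integer, so it is at most $D$. ∎

**Theorem 3.** *MRCTC is NP-hard for $k=10$ robots on trees of depth nine.*

*Proof.* Combine Lemmas 10 and 11. ∎

In these instances $\sigma$, $c$ and $\omega$ are constants. So unless P = NP, there is no exact algorithm without a degree bound, even one whose polynomial degree depends on $\sigma$, $c$ and $\omega$. Since $\mathrm{OPT}\le2n$ here, the running time in Theorem 2 cannot be polynomial in $1/\varepsilon$ either. Under ETH, time $2^{\Delta^{o(1)}}n^{O(1)}$ is also impossible for these instances, so the exponent in Theorem 1 must grow polynomially with $\Delta$.

## 9 Applications

The first bound of Theorem 1 applies to all formations. The second bound and Theorem 2 require agility, which holds in the following settings.

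1. *Connected teams.* MRCGC is $(2k-1)$-agile. Theorem 2 thus extends the degree-free guarantee of MAK from three robots on trees to any fixed number of robots on minor-free graphs, including planar graphs.

2. *Teams that can gather.* Suppose every valid configuration can gather at any of its occupied vertices within $c_0$ steps, and a gathered team can cross any edge within $c_0$ steps. Then the instance is $3c_0$-agile. Gathering is the operation that MAK derive from collapsibility for their approximation scheme.

3. *Collision avoidance.* Let $k$ identical robots occupy distinct vertices that induce a connected subgraph, with every step between such configurations allowed. This system is not collapsible, but it is $k$-agile.

To verify the last claim, let $A\ne A'$ be two occupied sets that intersect or are adjacent. Let $I$ be a largest component of $G[A\cap A']$, and choose $v\in A'\setminus A$ adjacent to $I$. If the intersection is empty, let $I=\emptyset$ and choose $v\in A'$ adjacent to $A$. Extend a spanning tree of $I\cup\{v\}$ to one of $A\cup\{v\}$. This tree has a leaf $u\notin I\cup\{v\}$. Shifting the robots one step along the tree path from $u$ to $v$ gives the connected set $(A\setminus\{u\})\cup\{v\}$. The largest component of the intersection has grown, so $k$ steps suffice.

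We make no approximation claim for formations that are not agile. We also leave open the smallest $k$ for which MRCTC is NP-hard.

## References

- Alon, N.; Seymour, P.; Thomas, R. 1990. A separator theorem for graphs with an excluded minor and its applications. *STOC*.
- Baker, B. 1994. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41.
- Bodlaender, H.; Cygan, M.; Kratsch, S.; Nederlof, J. 2015. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Inf. Comput.* 243.
- Cygan, M.; et al. 2011. Solving connectivity problems parameterized by treewidth in single exponential time. *FOCS*.
- Demaine, E.; Hajiaghayi, M.; Kawarabayashi, K. 2005. Algorithmic graph minor theory: decomposition, approximation, and coloring. *FOCS*.
- Demaine, E.; Hajiaghayi, M.; Kawarabayashi, K. 2011. Contraction decomposition in H-minor-free graphs and algorithmic applications. *STOC*.
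- DeVos, M.; et al. 2004. Excluding any graph as a minor allows a low tree-width 2-coloring. *J. Combin. Theory B* 91.
- Eppstein, D. 1999. Subgraph isomorphism in planar graphs and related problems. *J. Graph Algorithms Appl.* 3.
- Fioravantes, F.; Knop, D.; Křišťan, J. M.; Melissinos, N.; Opler, M. 2024. Exact algorithms for multiagent path finding with communication constraints on tree-like structures. arXiv:2412.08556.
- Fraigniaud, P.; Gąsieniec, L.; Kowalski, D.; Pelc, A. 2006. Collective tree exploration. *Networks* 48.
- Gajarský, J.; et al. 2017. Kernelization using structural parameters on sparse graph classes. *J. Comput. Syst. Sci.* 84.
- Grötschel, M.; Lovász, L.; Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Gupta, S.; Sa'ar, G.; Zehavi, M. 2023. Collective graph exploration parameterized by vertex cover. arXiv:2310.05480.
- Henning, S.; Jansen, K.; Rau, M.; Schmarje, L. 2017. Complexity and inapproximability results for parallel task scheduling and strip packing. arXiv:1705.04587.
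- Impagliazzo, R.; Paturi, R.; Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.
- Jana, S.; Italiano, G. F.; Mandal, P. S. 2025. Graph traversal via connected mobile agents. arXiv:2508.18683.
- Karmarkar, N.; Karp, R. 1982. An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS*.
- Klein, P. 2008. A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights. *SIAM J. Comput.* 37.
- Korhonen, T. 2021. A single-exponential time 2-approximation algorithm for treewidth. *FOCS*.
- Le, H. 2018. A PTAS for subset TSP in minor-free graphs. arXiv:1804.01588.
- Mader, W. 1967. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.* 174.
- Mutzari, D.; Aumann, Y.; Kraus, S. 2025. Heterogeneous multi-robot graph coverage with proximity and movement constraints. *AAAI*. arXiv:2412.10083.

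## Appendix: Omitted Proofs for the EPTAS

The first lemma uses a standard counting argument for sparse graphs; see Gajarský et al. (2017).

**Lemma 12.** *If $H\neq\emptyset$, the near cells form at most $\psi_0(b)|H|$ twin classes, where $\psi_0(b)=d+(2^d+1)\,b\,2^{b^2+b(d+1)}$.*

*Proof.* Start with the edgeless graph on $H$ and scan the near cells. If a cell has two hub neighbours that are not yet joined, join one such pair and mark the cell. The final graph is a minor of $G$, so it is $d$-degenerate. Hence at most $d|H|$ cells are marked.

The hub neighbours of an unmarked cell form a clique in the final graph. By degeneracy there are at most $2^d|H|+1$ cliques, including the empty one, and each has at most $d+1$ vertices. For a given clique, there are at most $b\,2^{b^2+b(d+1)}$ ways to choose a cell and its edges to that clique. ∎

The next lemma adapts the subgraph-isomorphism dynamic program of Eppstein (1999).

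**Lemma 13.** *Let the vertices of a subgraph $G_1$ of $G$ be partitioned into connected parts of size at most $b$, and let $P$ be a graph with at most $q$ vertices. Suppose each part pays a given rational reward that depends only on which vertices of $P$ are mapped to which of its vertices. Then a monomorphism from $P$ to $G_1$ of maximum total reward can be found, if one exists, in FPT time, with $b$ and $q$ among the parameters.*

*Proof.* Contract the parts and apply (F3) with $p=q+1$. One of the resulting sets contains no part used by an optimal map. Try deleting each set, counting the rewards of its parts for receiving no vertex. Take a nice tree decomposition of the remaining contracted graph, of bounded width $\omega'$.

A state declares each vertex of $P$ to be unplaced, placed in a forgotten part, or mapped to a specified vertex of a part in the bag. There are at most $(b(\omega'+1)+2)^q$ states. We allow a state only if it is injective and edge-preserving on the bag, and no forgotten vertex of $P$ has an unplaced neighbour.

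When a part is introduced, try all placements of unplaced vertices in it. When a part is forgotten, collect its reward. At a join, combine states that agree on the bag and have disjoint sets of forgotten vertices. Keep the best value for each state. The answer is read at the empty root bag, from the state in which all of $P$ is forgotten. ∎

**Lemma 14.** *An optimal solution of the program in Lemma 5 with at most $m$ positive variables can be found in FPT time. The conversion in Lemma 1 can also be carried out in FPT time per edge of the walk.*

*Proof.* The dual program has free variables $u_\tau$ and variables $p_{\tau,A}\ge0$. Its constraints are

$$u_\tau\le\sum_{A\in\Pi}p_{\tau,A}\quad\text{for each plan }\Pi\text{ for }\tau,$$
$$\sum_{\tau,A}a_\theta(\tau,A)\,p_{\tau,A}\le\operatorname{price}(\theta)\quad\text{for each trip }\theta.$$

The constraints for plans and for single tokens can be checked directly. Every other trip is the image, under a monomorphism into $G[N]$, of a run on a graph $P$ with at most $2rL$ vertices. Enumerate all such graphs, and all runs of length at most $L$ on them.

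For each run, apply Lemma 13 with the near cells and the individual hubs as parts. A cell of class $\tau$ pays $p_{\tau,A}$ if the run covers exactly $A\ne\emptyset$ in it, and all other rewards are zero. This maximizes the left side of the trip constraint over all images of the run. So we can separate the dual in FPT time.

The ellipsoid method now solves the dual with polynomially many separation calls (Grötschel, Lovász and Schrijver 1988). The primal, restricted to the variables whose dual constraints were generated, has the same optimum. A basic optimal solution of this restricted program has at most $m$ positive variables.

For Lemma 1, we need a valid configuration that occupies a given vertex, and a sequence of at most $c$ transitions between two given configurations. Each is the image of a pattern with at most $2rc$ vertices, some of which have prescribed images. Enumerate the patterns and apply Lemma 13 with singleton parts, paying 1 for each prescribed image that is respected. ∎
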